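\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\newcommand{\Risk}{\mathcal{R}_n}

\title{Minimax Rates for Products of Regressions\\ with Overlapping Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter may depend on several regressions, each with its own regressors.
Automatic debiased machine learning asks that each of them be learned faster than $n^{-1/4}$.
We determine how far this condition can be weakened for the expected product of the regressions.
We assume bounded outcomes, H\"older regressions, and an unknown density of the $d$ regressors that is bounded away from zero and H\"older of order above $d/2$.
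The threshold for root-$n$ inference then depends only on smoothness and on how many regressors each pair of regressions shares, however slowly the regressions themselves can be learned.
For a common smoothness $s$ and every pattern of overlap, the minimax rate is $n^{-r}$ up to logarithms, where
$r=\min\{1/2,\,4s/(4s+D_2),\,3s/(2s+D_3)\}$
and $D_2$, $D_3$ are explicit dimensions attached to pairs and to triples of regressions.
Triples can thus force a rate slower than the classical one for quadratic functionals, while larger groups add nothing further.
In a family of examples with four or more regressions, every U-statistic of order $n^{o(1)}$ misses the minimax rate by a power of $n$.
\end{abstract}

\section{Introduction}

Some parameters combine several regressions that have different regressors.
Examples include the agreement between predictions made from different information, and the frequency with which several bilateral events would occur together if they were conditionally independent.
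Each regression may have many regressors and still share only a few with any other.

Chernozhukov, Newey, Quintas-Mart\'inez and Syrgkanis (2021), CNQS below, give automatic debiased machine learners for such parameters in their Section 3.2.
Their asymptotic theory requires every regression to be estimated faster than $n^{-1/4}$ in mean square.
This condition takes no account of which regressors the regressions have in common.
We ask how far it can be relaxed for the basic nonlinear effect
\begin{equation}\label{eq:theta}
\theta_0=\E\Big[\prod_{j=1}^J\gamma_j(X_j)\Big],\qquad \gamma_j(X_j)=\E[Y_j\mid X_j],
\end{equation}
where $X_j$ collects the coordinates of $X\in[0,1]^d$ that lie in a set $S_j$.
Throughout, the outcomes are bounded and $\gamma_j$ is H\"older of order $s_j$.
The density of $X$ is unknown, bounded away from zero, and H\"older of order above $d/2$.
CNQS do not assume a smooth density, and we show that some such condition is needed for the results here.

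The main contribution of this paper is the minimax exponent for $\theta_0$, for all sets $S_1,\ldots,S_J$, when the regressions have a common smoothness $s$.
It is
\begin{equation}\label{eq:r}
r=\min\Big\{\frac12,\ \frac{4s}{4s+D_2},\ \frac{3s}{2s+D_3}\Big\}.
\end{equation}
Here $D_2$ is the largest number of regressors shared by two regressions, and $D_3$, defined in \eqref{eq:D3}, measures the overlap within triples.
The second term is the familiar exponent for a quadratic functional in $D_2$ dimensions.
The third term is new, to our knowledge.
It is never the smallest when all regressions have the same regressors, but it can be when three regressions overlap in a cycle.
There is no corresponding term for four or more regressions.

A second contribution is the threshold for root-$n$ inference, which we obtain for unequal smoothness as well.
If $s_i+s_j>|S_i\cap S_j|/2$ for all $i\ne j$, an explicit estimator is asymptotically normal with the same variance as in CNQS.
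If the inequality is reversed for one pair, no estimator is uniformly root-$n$ consistent.
For instance, when any two regressions share at most one regressor, smoothness above $1/4$ is enough, whatever the number of regressors in each.

A third contribution concerns the form that an optimal estimator must take.
The parameter is a polynomial in the regressions, so one might expect a U-statistic to be rate optimal when the density is known.
We give examples with $J\ge4$ where the best exponent for U-statistics of order $n^{o(1)}$ can be found exactly and is strictly smaller than $r$.

The closest earlier work is on integral functionals of H\"older functions that have a common argument.
Bickel and Ritov (1988) and Birg\'e and Massart (1995) found the threshold $d/4$ and the exponent $4s/(4s+d)$.
Kerkyacharian and Picard (1996) and Tchetgen et al.\ (2008) showed that cubic functionals have the same exponent, and we borrow their idea of retaining only some combinations of resolution levels.
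Robins et al.\ (2008, 2009) developed higher order influence functions and lower bounds for functionals of regressions, including the case $J=2$, $S_1=S_2$ of \eqref{eq:theta}.
Our lower bound for pairs is their construction, placed on the shared regressors.
Another literature studies the limits of debiasing for black box learners (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025; Gu et al., 2026).
Its bounds are stated in terms of the learners' errors and do not involve the overlap of regressors.

We also use ideas from the study of graphs and random matrices.
Replacing one factor of a product by an approximation in a cut norm goes back to Frieze and Kannan (1999), with the hypergraph version in Gowers (2007) and statistical estimation in that norm in Klopp and Verzelen (2019).
That the shorter singular vectors of a rectangular matrix can be learned at a noise level set by the geometric mean of its dimensions is known from Florescu and Perkins (2016) and Cai and Zhang (2018).
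The bound for U-statistics is a low degree likelihood ratio calculation of the kind used for tensor principal components (Kunisky et al., 2019).

Section \ref{sec:rootn} describes the parameters, gives the estimator, and finds the root-$n$ threshold.
Section \ref{sec:minimax} gives the minimax rate and the result for U-statistics.
Proofs are in the Appendix.

\section{Root-$n$ Estimation of Products of Regressions}\label{sec:rootn}

\subsection{Parameters of Interest}

The data are i.i.d.\ copies $W^1,\ldots,W^n$ of $W=(X,Y_1,\ldots,Y_J)$, with $J\ge2$.
The nonempty sets $S_1,\ldots,S_J\subset\{1,\ldots,d\}$ are fixed, and we write
\[
d_{ij}=|S_i\cap S_j|,\qquad d_{ijk}=|S_i\cap S_j\cap S_k|.
\]
The dependence among the outcomes is unrestricted, so $\theta_0$ generally differs from $\E[\prod_jY_j]$.
We allow $Y_i=Y_j$ and $S_i=S_j$.
The upper bounds therefore apply term by term to any polynomial in the regressions.

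\begin{example}[Agreement of Two Predictions]
Two lenders predict an outcome from different sets of applicant characteristics.
With $J=2$, the parameter $\theta_0$ is the cross moment of their best predictions, and $d_{12}$ is the number of characteristics that both observe.
\end{example}

\begin{example}[Triangles]\label{ex:tri}
Let $X$ list the characteristics of three parties.
Let $Y_j$ indicate an agreement between the two parties other than $j$, and let $X_j$ be their characteristics.
Then $\theta_0$ is the probability of three agreements if each were drawn independently given the characteristics of its own pair.
It is a benchmark for measuring excess clustering.
Each pair of regressions shares one party, and $d_{123}=0$.
\end{example}

\begin{example}[One Block for Each Pair]\label{ex:clique}
Let $J\ge3$, and split the coordinates into $\binom J2$ blocks of size $p$, one for each pair $\{i,j\}$.
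Let $S_j$ be the union of the blocks whose pair contains $j$.
Then $|S_j|=(J-1)p$, $d_{ij}=p$ and $d_{ijk}=0$.
\end{example}

Fix $C_0\ge2$.
Let $\mathcal H(s)$ be the set of functions on a unit cube whose derivatives up to order $\lceil s\rceil-1$ are bounded by $C_0$, with those of the highest order being H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $C_0$.

\begin{assumption}\label{as1}
For each $j$, $|Y_j|\le1$ and $\gamma_j\in\mathcal H(s_j)$, where $s_j>0$.
\end{assumption}

\begin{assumption}\label{as2}
$X$ has a density $f\in\mathcal H(t)$ with $f\ge1/C_0$, where $t>d/2$.
\end{assumption}

The constants in these assumptions are treated as known.
Let $\mathcal P$ be the set of distributions that satisfy them, and let $\mathcal P_1\subset\mathcal P$ be those with $f\equiv1$.
The minimax risk is
\[
\Risk(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\big(\E_P[(\hat\theta-\theta_0)^2]\big)^{1/2}.
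\]
The Riesz representer for the $j$th regression is $\alpha_j(X_j)=\E[\prod_{k\ne j}\gamma_k(X_k)\mid X_j]$, and the orthogonal score of CNQS is
\begin{equation}\label{eq:psi}
\psi(W)=\prod_j\gamma_j(X_j)-\theta_0+\sum_j\alpha_j(X_j)\{Y_j-\gamma_j(X_j)\}.
\end{equation}

\subsection{Estimation}\label{sec:est}

Let $f_j$ be the density of $X_j$ and put $g_j=\gamma_jf_j$.
Then
\[
\theta_0=\int w_0\,G\,dx,\qquad w_0=\frac{f}{\prod_jf_j},\qquad G=\prod_jg_j .
\]
For estimation we replace $s_j$ by $\min\{s_j,t\}$, which changes neither the root-$n$ condition nor the exponent $r$.
Each $g_j$ is then H\"older of order $s_j$.

Call a function $g$ of $x_S$ a \emph{factor} if there is an observed bounded variable $Z$ with $\E[Zu(X_S)]=\int gu$ for all square integrable $u$.
The $g_j$ are factors with $Z_j=Y_j$.
The densities $f$ and $f_j$ are factors of smoothness $t$ with $Z=1$.

Let $\Pi_l$ be the orthogonal projection, for Lebesgue measure, onto the functions that are polynomials of degree at most $\lceil t\rceil$ on each dyadic cube of side $2^{-l}$.
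Put $\Delta_0=\Pi_1$ and $\Delta_l=\Pi_{l+1}-\Pi_l$ for $l\ge1$, and let $K_{jl}$ be the kernel of $\Delta_l$ on $[0,1]^{S_j}$.
For a known bounded weight $w$ and a cutoff $\lambda\ge0$, we estimate $\int wG$ by
\begin{equation}\label{eq:U}
\hat\Lambda(w)=\sum_{l:\ \sum_js_jl_j\le\lambda}\ \operatorname*{ave}_{q_1,\ldots,q_J}\int w(x)\prod_jZ_j^{q_j}K_{jl_j}(x_{S_j},X_j^{q_j})\,dx,
\end{equation}
where the average is over distinct observations.
The cutoff lets one factor be resolved finely only if the others are resolved coarsely.
Write $\hat\Lambda_f$ and $\hat\Lambda_{f_j}$ for the same statistic with $f$ or $f_j$ added to the list of factors.

Suppose that $s_i+s_j>d_{ij}/2$ for all $i\ne j$.
Let $\kappa<1$ be the largest of $d/(2t)$ and the ratios $d_{ij}/\{2(s_i+s_j)\}$.
Choose $\varepsilon>0$ with $\kappa(1+\varepsilon)<1$ and set $\lambda=\frac{1+\varepsilon}2\log_2n$.
The estimator is constructed in three steps.

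\begin{enumerate}
\item On one half of the sample, compute the empirical version of $\Pi_lf$ with $2^l\asymp(n/\log n)^{1/(2t+d)}$, and truncate it to $[1/C_0,C_0]$.
Call the result $\hat f$.
Let $\hat f_j$ be its integral over the coordinates outside $S_j$, and let $\hat w=\hat f/\prod_j\hat f_j$.
\item On the other half, compute
\[
J\hat\Lambda(\hat w)+\hat\Lambda_f(\hat w/\hat f)-\sum_j\hat\Lambda_{f_j}(\hat w/\hat f_j).
\]
\item Exchange the two halves, and let $\hat\theta$ be the average of the two results.
\end{enumerate}

\subsection{Large Sample Inference}

\begin{theorem}\label{thm:rootn}
If $s_i+s_j>d_{ij}/2$ for all $i\ne j$, then $\sup_{P\in\mathcal P}\E_P[(\hat\theta-\theta_0)^2]\le C/n$ for large $n$.
For each $P\in\mathcal P$,
\[
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{q=1}^n\psi(W^q)+o_p(1)\overset d\to N(0,V),\qquad V=\E[\psi(W)^2].
\]
\end{theorem}

The score is Lipschitz in its bounded arguments.
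Hence $V$ is consistently estimated by the cross-fit sample variance of the score at any bounded, mean square consistent learners of the $\gamma_j$ and $\alpha_j$.

The best uniform rate for $\gamma_j$ is $n^{-s_j/(2s_j+|S_j|)}$ (Stone, 1982), so the $n^{-1/4}$ condition corresponds to $s_j>|S_j|/2$.
In Example \ref{ex:clique} with $p=1$ and $J=10$, this is $s_j>9/2$, whereas Theorem \ref{thm:rootn} needs $s_j>1/4$.
As $J$ increases, the exponent for each regression tends to zero and the condition for $\theta_0$ stays the same.
The next result shows that the condition is sharp, apart from the case of equality.

\begin{theorem}\label{thm:pair}
If $s_i+s_j<d_{ij}/2$ for some $i\ne j$, then there is $c>0$ such that, for large $n$,
\[
\Risk(\mathcal P_1)\ge c\,n^{-2(s_i+s_j)/\{2(s_i+s_j)+d_{ij}\}}.
\]
In particular $\sqrt n\,\Risk(\mathcal P_1)\to\infty$.
\end{theorem}

\begin{remark}\label{rem:density}
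Assumption \ref{as2} cannot be weakened by much in general.
Take $J=2$, $S_1=\{1,\ldots,d-1\}$ and $S_2=\{d\}$, so that no regressor is shared.
If the density is only known to be H\"older of order $t<(d-1)/2-s_1$, then uniform root-$n$ estimation is impossible.
This is proved together with Theorem \ref{thm:pair}.
\end{remark}

\section{Minimax Rates for Products of Regressions}\label{sec:minimax}

\subsection{Pairs and Triples}

In this section $s_1=\cdots=s_J=s$.
Define $D_2=\max_{i\ne j}d_{ij}$ and
\begin{equation}\label{eq:D3}
D_3=\max_{i<j<k}\ \min\Big\{\frac{d_{ij}+d_{ik}}2,\ \frac{d_{ij}+d_{jk}}2,\ \frac{d_{ik}+d_{jk}}2,\ \frac{d_{ij}+d_{ik}+d_{jk}-d_{ijk}}3\Big\},
\end{equation}
with $D_3=0$ when $J=2$.
Note that $D_3\le D_2$.

\begin{theorem}\label{thm:main}
Let $s_1=\cdots=s_J=s$ and let $r$ be given by \eqref{eq:r}.
For all sets $S_1,\ldots,S_J$ there are $c,C>0$ such that, for large $n$,
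\[
c\,n^{-r}\le\Risk(\mathcal P_1)\le\Risk(\mathcal P)\le C\,n^{-r}(\log n)^C .
\]
\end{theorem}

There are up to three regimes.
The exponent is $1/2$ for $s\ge D_2/4$.
It is $4s/(4s+D_2)$ for $D_3-3D_2/4\le s\le D_2/4$, and it is $3s/(2s+D_3)$ for smaller $s$.
When $J\ge3$ regressions all use the same $d$ regressors, $D_3=2d/3$ and the last regime is empty, in agreement with the known rate for cubic functionals.
In Example \ref{ex:clique}, $D_2=D_3=p$, and triples determine the rate for every $s<p/4$.
In Example \ref{ex:tri} with parties of dimensions $10$, $10$ and $8$, we have $D_2=10$ and $D_3=9$.
All three regimes then occur, with changes at $s=3/2$ and $s=5/2$.

Example \ref{ex:clique} shows informally why triples matter and larger groups do not.
Consider perturbations of height $a=h^s$ on a grid of side $h$.
A pattern of signs shared by two regressions changes $\theta_0$ by $a^2$.
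It is detected once $na^2$ exceeds $h^{-p/2}$, long before it can be estimated.
In a triangle, each regression can instead be the product of two unknown patterns.
Detection is then delayed until $na^2$ is of order $h^{-p}$.
For small $s$, the larger height this permits outweighs the fact that $\theta_0$ changes only by $a^3$.
A fourth regression costs another factor of $a$ and buys no more delay, because beyond $na^2\asymp h^{-p}$ the patterns can be found by exhaustive search.

The estimator follows the same reasoning, one combination of resolution levels at a time.
All but the three most finely resolved factors are replaced by estimates that are accurate in a cut norm.
The remaining three are handled by a U-statistic, preceded if necessary by a spectral projection.
The last entry in \eqref{eq:D3} comes from the variance of the U-statistic, and the first three come from the projection.

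\subsection{Estimators of Limited Order}

Say that an estimator has \emph{order} $K$ if it is a sum of square integrable terms, each depending on at most $K$ observations.
This class contains the U-statistics and V-statistics of order $K$, with kernels that may depend on $n$.

\begin{theorem}\label{thm:order}
In Example \ref{ex:clique}, let $J\ge4$ and $s_1=\cdots=s_J=s<p/4$.
Put
\[
r_U=\frac{2Js}{4s+(J-1)p},\qquad\text{so that}\qquad r_U<r=\frac{3s}{2s+p}.
\]
There is $c>0$ such that, for all $n$ and $K\ge1$, every estimator $\tilde\theta$ of order $K$ satisfies
\[
\sup_{P\in\mathcal P_1}\big(\E_P[(\tilde\theta-\theta_0)^2]\big)^{1/2}\ge c\,\big(nK^{(J-1)/2}\big)^{-r_U}.
\]
The U-statistic $\hat\Lambda(1)$ with $\lambda=r_U\log_2n$, which has order $J$, attains $n^{-r_U}$ over $\mathcal P_1$ up to a power of $\log n$.
\end{theorem}

For example, with $J=4$, $p=8$ and $s=1$, pairs alone would suggest the exponent $1/3$.
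The minimax exponent is $3/10$, and the best exponent at order $n^{o(1)}$ is $2/7$.
The cut norm step that closes this gap involves a maximum over exponentially many functions.
We do not know whether the minimax rate in this example can be attained in polynomial time.

\appendix
\section{Proofs}

Constants $c,C$ depend only on $d$, $J$, $C_0$, the smoothness indices and $\varepsilon$.
We write $A\lesssim A'$ for $A\le C(\log n)^CA'$.
Integrals, inner products and $\|\cdot\|_2$ refer to the uniform probability measure.
For matrices, $\|\cdot\|$ is the operator norm.
The \emph{error} of an estimator is its root mean square error.
Errors of different terms are added by Minkowski's inequality, so different terms may use the same data.
Within one term, successive stages use a bounded number of disjoint subsamples of size proportional to $n$.
We write $n$ for each of these sizes, which affects only constants.

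\subsection{Preliminary Results}

Taylor's theorem gives $\|\Delta_lg_j\|_\infty\le C2^{-s_jl}$ and $g_j=\sum_l\Delta_lg_j$.
Summing over the omitted levels,
\begin{equation}\label{eq:trunc}
\Big\|\prod_jg_j-\sum_{\sum_js_jl_j\le\lambda}\ \prod_j\Delta_{l_j}g_j\Big\|_\infty\le C(1+\lambda)^{C}2^{-\lambda}.
\end{equation}
We always have $\lambda\le C\log n$, so the number of retained terms is $\lesssim1$.

The range of $\Delta_l$ is the orthogonal sum, over the dyadic cubes of side $2^{-l}$, of rescaled copies of a finite dimensional space of bounded functions.
This space is the same for all $l\ge1$.
Let $\{\phi_\nu\}$ be an orthonormal basis of it, and put $\phi_{l\nu}(x)=\phi_\nu(2^lx\bmod1)$.
Then $\Delta_lg_j=\sum_\nu c_{jl\nu}\phi_{l\nu}$, where $c_{jl\nu}(x)$ is the average of $g_j\phi_{l\nu}$ over the cube containing $x$, and $|c_{jl\nu}|\le C2^{-s_jl}$.

Identify $x$ with its binary digits, which are independent under the uniform measure.
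The function $c_{jl_j\nu}$ depends only on the digits in $B_j=S_j\times\{1,\ldots,l_j\}$.
Multiply $Z_j$ by $\phi_{l_j\nu}(X_j)$, absorb the functions $\phi_{l_j\nu}$ into the weight, and rescale by constants.
Each term $\int w\prod_j\Delta_{l_j}g_j$ is then a sum of boundedly many \emph{elementary terms} $\int w\prod_jc_j$, in which
\begin{itemize}
\item $w$ is known and $|w|\le C$;
\item $c_j$ is a function of the digits in $B_j$, and $|c_j|\le a_j:=2^{-s_jl_j}$;
\item $|Z_j|\le C$, and $\E[Z_ju(X)]=\int c_ju$ for every function $u$ of the digits in $B_j$.
\end{itemize}
We may average $w$ over the digits outside $\bigcup_jB_j$, so all function spaces below have dimension at most $n^C$.
Put
\[
b_{ij}=|B_i\cap B_j|=d_{ij}\min\{l_i,l_j\},\qquad
e(T)=\sum_{j\in T}|B_j|-\Big|\bigcup_{j\in T}B_j\Big|\le\sum_{\{i,j\}\subset T}b_{ij}.
\]
Let $\xi_j(W)$ be the function $x\mapsto Z_j2^{|B_j|}1\{x_{B_j}=X_{B_j}\}$, and let $\bar c_j$ be its sample average.
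For functions $u$ of the digits in $B_j$ we have $\langle\xi_j,u\rangle=Z_ju(X)$.
Since $f$ is bounded,
\begin{equation}\label{eq:cov}
\E[\xi_j]=c_j,\qquad \operatorname{Var}\langle\xi_j,u\rangle\le C\|u\|_2^2 .
\end{equation}

For a multilinear form $F$, let $F_T$ be the form in the arguments $j\in T$ obtained by setting each other argument equal to $c_j$.
Let $\|F_T\|_{HS}^2$ be the sum of its squared values over all tuples of orthonormal basis vectors.

\begin{lemma}\label{lem:U}
Let $U$ be the average of $F((\xi_j(W^{q_j}))_j)$ over distinct observations.
Then $U-F((c_j)_j)=\sum_{T\ne\emptyset}U_T$, where $U_T$ is the average of $F_T((\xi_j(W^{q_j})-c_j)_{j\in T})$, and
\[
\E[U_T^2]\le Cn^{-|T|}\|F_T\|_{HS}^2.
\]
If $F_T(u)=\int v\prod_{j\in T}u_j$, then $\|F_T\|_{HS}^2\le2^{e(T)}\|v\|_2^2$.
\end{lemma}

\begin{proof}
The decomposition follows from multilinearity.
The kernel of $U_T$ has mean zero in each argument, so two summands are uncorrelated unless they use the same set of observations.
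Thus $\E[U_T^2]$ is at most $Cn^{-|T|}$ times the second moment of the kernel.
Applying \eqref{eq:cov} to one argument at a time bounds that moment by $C\|F_T\|_{HS}^2$.

For the last claim, use the bases $2^{|B_j|/2}1\{x_{B_j}=z_j\}$ and let $B=\bigcup_{j\in T}B_j$.
The form vanishes unless the $z_j$ are restrictions of one $z\in\{0,1\}^B$.
In that case it equals $2^{\sum_{j\in T}|B_j|/2-|B|}\bar v(z)$, where $\bar v(z)$ is the average of $v$ given $x_B=z$.
The sum of squares is $2^{e(T)}\|\bar v\|_2^2$.
\end{proof}

The next lemma moves one factor into the known weight.

\begin{lemma}\label{lem:cut}
For each $j$ there is an estimator $\hat c_j$ with $|\hat c_j|\le a_j$ and
\[
\Big(\E\Big[\Big\{\int w(\hat c_j-c_j)\prod_{k\ne j}c_k\Big\}^2\Big]\Big)^{1/2}
\le C\Big(\prod_{k\ne j}a_k\Big)\max_{k\ne j}\frac{2^{b_{jk}/2}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $y$ denote the digits outside $B_j$.
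For a function $u$ of $x_{B_j}$, define the seminorm
\[
\|u\|_*=\int\max_{\sigma}\Big|\int w(x_{B_j},y)\,u(x_{B_j})\prod_{k\ne j}\sigma_k(x_{B_j\cap B_k})\,dx_{B_j}\Big|\,dy,
\]
where each $\sigma_k$ ranges over the functions with values $\pm1$.
For fixed $y$, the ratio $c_k/a_k$ is a convex combination of such functions.
Hence $|\int wu\prod_{k\ne j}c_k|\le\|u\|_*\prod_{k\ne j}a_k$.

For $u=\bar c_j-c_j$, the inner integral is a centered average of $n$ bounded i.i.d.\ variables.
The logarithm of the number of choices of $\sigma$ is at most $\sum_{k\ne j}2^{b_{jk}}$.
Hoeffding's inequality, a union bound, and Jensen's inequality in $y$ give $\E\|\bar c_j-c_j\|_*^2\le C\max_{k\ne j}2^{b_{jk}}/n$.
Let $\hat c_j$ minimize $\|u-\bar c_j\|_*$ subject to $|u|\le a_j$.
Since $c_j$ is feasible, $\|\hat c_j-c_j\|_*\le2\|\bar c_j-c_j\|_*$.
\end{proof}

\begin{lemma}\label{lem:spec}
Consider an elementary term with three factors $i,j,k$, labeled so that $b_{ij}\ge b_{jk}$.
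Put $\tau^2=2^{(b_{ij}+b_{jk})/2}/n$.
For every integer $R\ge1$ there is an estimator whose error is
\[
\lesssim\ a_ia_k\tau+\frac{a_ia_ja_k}{\sqrt R}+\Big(\frac{R\,2^{b_{ij}+b_{ik}}}{n^3}\Big)^{1/2}
+\frac{2^{\max\{b_{ij},b_{ik}\}/2}}n+\frac1{\sqrt n}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a matrix representation.}
Partition $B_j$ into
\[
O=B_i\cap B_j\cap B_k,\quad A=(B_i\cap B_j)\setminus O,\quad A'=(B_j\cap B_k)\setminus O,\quad Q=B_j\setminus(B_i\cup B_k).
\]
Put $M=2^{|O|}$, $N=2^{|A|}$ and $N'=2^{|A'|}$.
Then $N'\le N$, $\tau^2=M\sqrt{NN'}/n$, and $MN'/n\le\tau^2$.
Let $z$ denote the digits outside $A\cup A'\cup Q$.
Given $z$, the factor $c_i$ depends only on $x_A$, and $c_k$ depends only on $x_{A'}$.
Let $\Gamma_z$ be the operator from functions of $x_{A'}$ to functions of $x_A$ with kernel $\int wc_j\,dx_Q$.
Then
\[
\int wc_ic_jc_k=\int\langle c_i,\Gamma_zc_k\rangle\,dz,\qquad\|\Gamma_z\|_{HS}\le Ca_j .
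\]
Replacing $c_j$ by $\bar c_j$ gives an unbiased estimator of $\Gamma_z$.
In the orthonormal bases of indicators it is the $N\times N'$ matrix
\[
\Gamma_z+\mathcal E=\tau^2\sum_{q=1}^n\omega_q\,1\{X^q_O=z_O\}\,\mathbf e_{X_A^q}\mathbf e_{X_{A'}^q}^\top,\qquad|\omega_q|\le C,
\]
where the $\mathbf e$ are coordinate vectors and the summands are i.i.d.
Each value of $(X_O,X_A,X_{A'})$ has probability at most $C_0/(MNN')$.

\emph{Step 2: concentration.}
We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6).
It states that a sum of independent, centered $N_1\times N_2$ matrices $\Xi_q$ with $\|\Xi_q\|\le\beta$ has norm at least $x$ with probability at most
$(N_1+N_2)\exp\{-x^2/(2v+2\beta x/3)\}$,
where $v$ is the larger of $\|\sum_q\E\Xi_q\Xi_q^\top\|$ and $\|\sum_q\E\Xi_q^\top\Xi_q\|$.

Let $H$ be a fixed $N\times N''$ matrix with $N''\le N$ and largest row norm $\rho(H)$.
The summands of $H^\top\mathcal E$ have norm at most $C\tau^2\rho(H)$.
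The two variance terms are at most
\[
C\frac{n\tau^4}{MN}\|H\|^2=C\frac{MN'}n\|H\|^2
\qquad\text{and}\qquad
C\frac{n\tau^4}{MNN'}\|H\|_{HS}^2\le C\frac{MN''}n\|H\|^2 .
\]
So, outside an event whose probability is any prescribed negative power of $n$,
\begin{equation}\label{eq:bern}
\|H^\top\mathcal E\|\lesssim\Big(\frac{M\max\{N',N''\}}n\Big)^{1/2}\|H\|+\tau^2\rho(H).
\end{equation}
Take independent copies $\mathcal E_1,\mathcal E_2$ from two subsamples, and suppose that $\tau\le1$.
Let the columns of $H_0$ be an orthonormal basis of the range of $\Gamma_z$.
Apply \eqref{eq:bern} with $H=H_0$, with $H$ equal to each coordinate vector, and with $H=I_N$.
This gives
\[
\|H_0^\top\mathcal E_1\|+\|H_0^\top\mathcal E_2\|\lesssim\tau,\qquad
\rho(\mathcal E_1)\lesssim\tau,\qquad
\|\mathcal E_1\|\lesssim\sqrt{MN/n}+\tau^2 .
\]
Conditioning on $\mathcal E_1$ and taking $H=\mathcal E_1$ then gives $\|\mathcal E_1^\top\mathcal E_2\|\lesssim\tau^2$.
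We choose the constants so that all these bounds hold with probability at least $1-1/n$.

\emph{Step 3: projection.}
Let $\hat\Sigma_z$ be the symmetric part of $(\Gamma_z+\mathcal E_1)^\top(\Gamma_z+\mathcal E_2)$.
On the event of Step 2 there is $\tilde\tau\lesssim\tau$ such that, for every unit vector $u$,
\[
\big|u^\top\hat\Sigma_zu-\|\Gamma_zu\|^2\big|
\le\|\Gamma_zu\|\big(\|H_0^\top\mathcal E_1\|+\|H_0^\top\mathcal E_2\|\big)+\|\mathcal E_1^\top\mathcal E_2\|
\le\tfrac12\|\Gamma_zu\|^2+\tilde\tau^2 .
\]
Let $P_z$ project onto the eigenvectors of $\hat\Sigma_z$ with the $\min\{R,N'\}$ largest eigenvalues.
If $R\ge N'$, then $P_z=I$.
Otherwise, by the min-max principle, eigenvalue number $R+1$ of $\hat\Sigma_z$ is at most $\frac32\|\Gamma_z\|_{HS}^2/R+\tilde\tau^2$.
Every unit vector $u$ with $P_zu=0$ then has $\|\Gamma_zu\|^2\le3\|\Gamma_z\|_{HS}^2/R+4\tilde\tau^2$.
Since $\|\Gamma_z\|\le C$ and $\tau^2\ge1/n$, we obtain, for each $z$,
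\[
\E\|\Gamma_z(I-P_z)\|^2\lesssim a_j^2/R+\tau^2 .
\]
This bound is trivial if $\tau>1$.

Let $\mathsf P$ act on functions of all the digits by applying $P_z$ in the variable $x_{A'}$.
It is an orthogonal projection, and it commutes with multiplication by functions that do not depend on $x_{A'}$.
Define $F(u_i,u_j,u_k)=\int w\,u_iu_j\,\mathsf Pu_k$.
By Jensen's inequality in $z$, the root mean square of $F(c_i,c_j,c_k)-\int wc_ic_jc_k$ is $\lesssim a_ia_k(\tau+a_j/\sqrt R)$.

\emph{Step 4: variance.}
Estimate $F(c_i,c_j,c_k)$ on a new subsample by the U-statistic of Lemma \ref{lem:U}.
If $k\notin T$, then $F_T$ has the integral form in that lemma with $\|v\|_2\le C\|\mathsf Pc_k\|_2\le C$.
If $k\in T$ and $j\notin T$, the same is true with $\|v\|_2\le\|\mathsf P(wc_j)\|_2\le C$.
In both cases $\|F_T\|_{HS}^2\le C2^{e(T)}$.

If $j,k\in T$, write $P_z$ as an integral operator with kernel $\pi_z(x_{A'},x'_{A'})$, where $x'_{A'}$ is a new copy of the digits in $A'$.
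Then $F_T$ has the integral form on the enlarged set of digits, with $u_k$ depending on $x'_{A'}$ in place of $x_{A'}$.
This lowers $e(T)$ by $|A'|$.
Also $\|v\|_2^2\le C\min\{R,N'\}$, because $\iint\pi_z^2$ is the rank of $P_z$.
Thus $\|F_T\|_{HS}^2$ is at most $C2^{b_{jk}}$ for $T=\{j,k\}$.
For $T=\{i,j,k\}$ it is at most $CR\,2^{b_{ij}+b_{ik}}$, because $e(T)-|A'|=b_{ij}+b_{ik}$.
Lemma \ref{lem:U} now gives the last three terms of the bound.
\end{proof}

We next record the effect of estimating the density.
The estimator in Step 1 of Section \ref{sec:est} has bias at most $C2^{-tl}$ before truncation.
Bernstein's inequality on each dyadic cube, with $t>d/2$, then gives
\begin{equation}\label{eq:fhat}
\E\|\hat f-f\|_\infty^4\le C(\log n/n)^{4t/(2t+d)}=o(1/n).
\end{equation}
Also $\|\hat f_j-f_j\|_\infty\le\|\hat f-f\|_\infty$, and all these functions take values in $[1/C_0,C_0]$.
A Taylor expansion of $w_0$ gives
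\begin{equation}\label{eq:lin}
\theta_0=\int\hat wG+\int\frac{\hat w}{\hat f}(f-\hat f)G-\sum_j\int\frac{\hat w}{\hat f_j}(f_j-\hat f_j)G+O(\|\hat f-f\|_\infty^2).
\end{equation}
By \eqref{eq:fhat}, the remainder has root mean square $o(n^{-1/2})$, uniformly over $\mathcal P$.

\subsection{Priors for the Lower Bounds}\label{sec:prior}

Let $k\in\{2,3\}$.
We perturb regressions $1,\ldots,k$ and set $Y_j\equiv1$ for $j>k$.
Let $1/h$ be an integer and let $\chi$ be a nonzero smooth function with $0\le\chi\le1$ and compact support in $(0,1)$.
In the lower bounds we put $a_j=\eta h^{s_j}$, for a small constant $\eta>0$.

Let $S_0=\bigcap_{j\le k}S_j$, and divide $[0,1]^{S_0}$ into $M=h^{-|S_0|}$ cubes of side $h$, called \emph{cells}.
For each cell $o$, draw $\zeta_o\sim\text{Bernoulli}(0.9)$.
For each cell $o$ and pair $\{i,j\}\subset\{1,\ldots,k\}$, draw a function $\sigma_{ij}^o$ of the coordinates in $(S_i\cap S_j)\setminus S_0$.
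It takes independent fair signs on the $N_{ij}=h^{-(d_{ij}-|S_0|)}$ cubes of side $h$.
An empty set of coordinates counts as one cube, and all draws are independent.
For $x$ in cell $o$, set
\begin{equation}\label{eq:prior}
\gamma_j(x)=\epsilon_j\,a_j\,\zeta_o\prod_{i\le k,\,i\ne j}\sigma_{ij}^o(x)\prod_{v\in S_j}\chi(x_v/h\bmod1),
\end{equation}
where $\epsilon_1=\epsilon\in\{-1,1\}$ and the other $\epsilon_j$ equal one.

Let $(X,Y_1,\ldots,Y_k)$ have density $1+\sum_{j\le k}y_j\gamma_j(x)$ with respect to the uniform distribution on $[0,1]^d\times\{-1,1\}^k$.
For small $\eta$ this distribution is in $\mathcal P_1$ and has regressions $\gamma_j$.
Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the sample under the priors with $\epsilon=1$ and $\epsilon=-1$.

Let $R_{ij}=R_{ji}$ be independent averages of $N_{ij}$ fair signs.
Put $u_j=\kappa_ja_j^2\prod_{i\ne j}R_{ij}$, where $\kappa_j=(\int\chi^2)^{|S_j|}\le1$.
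Let $n_o$ be the number of observations in cell $o$, and write $(m)_k=m(m-1)\cdots(m-k+1)$.

\begin{lemma}\label{lem:lower}
(i) Conditional on the cells of all the observations, the Kullback--Leibler divergence between $\mathbb P_+$ and $\mathbb P_-$ is at most
\[
40\sum_o(n_o)_k\,\E_u\Big[\prod_{j\le k}|u_j|\,\exp\Big(n_o\sum_{j\le k}|u_j|\Big)\Big].
\]
(ii) If the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $0.1$, then $\Risk(\mathcal P_1)\ge c\prod_{j\le k}a_j$.
\end{lemma}

\begin{proof}
The cells of the observations are independent of the prior draws and have the same law under both priors.
Given them, the data in different cells are independent.
In a cell with $m$ observations, the mixture density is $0.1+0.9L_\epsilon$, where $L_\epsilon$ is the mixture density given $\zeta_o=1$.
The chi-square divergence, and hence the Kullback--Leibler divergence, is at most $10\int(L_+-L_-)^2$.

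Integrating the product of the likelihoods at two independent prior draws gives
$\int L_\epsilon L_{\epsilon'}=\E[(1+\epsilon\epsilon'u_1+\sum_{j=2}^ku_j)^m]$.
Therefore
\[
\int(L_+-L_-)^2=4\sum_{m_1\text{ odd},\ m_2,\ldots,m_k\ge0}\frac{(m)_{m_1+\cdots+m_k}}{m_1!\cdots m_k!}\,\E\Big[\prod_ju_j^{m_j}\Big].
\]
The expectation is proportional to $\prod_{i<j}\E[R_{ij}^{m_i+m_j}]$, so it vanishes unless every $m_j$ is odd.
In particular every $m_j\ge1$ in the surviving terms.
Part (i) follows from $(m)_{m_1+\cdots+m_k}\le(m)_k\prod_jm^{m_j-1}$.

Each sign function occurs twice in $\prod_{j\le k}\gamma_j$.
So $\theta_0=\epsilon\,c_\chi\,\bar\zeta\prod_{j\le k}a_j$, where $c_\chi>0$ does not depend on $h$ and $\bar\zeta$ is the average of the $\zeta_o$.
By Markov's inequality, $\bar\zeta\ge1/2$ with probability at least $0.8$.
The test based on the sign of an estimator has error probabilities that sum to at least $0.9$.
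Under one of the priors, the estimator therefore misses $\theta_0$ by at least $c_\chi\prod_ja_j/2$ with probability at least $(0.9-0.4)/2$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:rootn}]
First consider \eqref{eq:U} for a fixed bounded weight and any of the lists of factors used in Step 2.
Every pair in such a list satisfies $d_{ij}\le2\kappa(s_i+s_j)$.
By \eqref{eq:trunc}, the bias is $\lesssim n^{-(1+\varepsilon)/2}$.

The statistic is the sum, over elementary terms, of the U-statistics of Lemma \ref{lem:U}.
For each retained term,
\[
e(T)\le2\kappa\sum_{\{i,j\}\subset T}(s_il_i+s_jl_j)\le2\kappa(|T|-1)\lambda=\kappa(1+\varepsilon)(|T|-1)\log_2n .
\]
So $\E[U_T^2]\le Cn^{-1-\{1-\kappa(1+\varepsilon)\}}$ whenever $|T|\ge2$.
The sum of all these components has root mean square $o(n^{-1/2})$.

The components with $T=\{j\}$ add up to the centered sample average of $Z_jA_{jn}(X_j)$, where
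\[
A_{jn}=\sum_{\sum_ks_kl_k\le\lambda}\Delta_{l_j}\Big[\int w\prod_{k\ne j}\Delta_{l_k}g_k\,dx_{-j}\Big]
\]
and $x_{-j}$ denotes the coordinates outside $S_j$.
Fix the levels $l_k$ for $k\ne j$.
The function in brackets has norm at most $C\|w\|_2\prod_{k\ne j}2^{-s_kl_k}$, which is summable over these levels.
The sum of $\Delta_{l_j}$ over the retained $l_j$ is an orthogonal projection that converges strongly to the identity.
By dominated convergence,
\begin{equation}\label{eq:A}
\|A_{jn}\|_2\le C\|w\|_2,\qquad A_{jn}\to\int w\prod_{k\ne j}g_k\,dx_{-j}\quad\text{in }L^2 .
\end{equation}

Now condition on the half sample used for $\hat f$.
The integrals in \eqref{eq:lin} add up to
\[
J\int\hat wG+\int(\hat w/\hat f)fG-\sum_j\int(\hat w/\hat f_j)f_jG,
\]
which is the quantity estimated in Step 2.
The uniform risk bound follows.

The function $A_{jn}$ is linear in $w$, and the estimated weights converge by \eqref{eq:fhat}.
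By \eqref{eq:A} and Chebyshev's inequality, we may replace the weights and the $A_{jn}$ in the centered averages by their limits, at a cost of $o_p(n^{-1/2})$.
The factor $g_j$ then contributes
$(J+1-J)Y_j\int w_0\prod_{k\ne j}g_k\,dx_{-j}=Y_j\alpha_j$.
The factor $f$ contributes $w_0G/f=\prod_j\gamma_j$.
The factor $f_j$ contributes $-\int(w_0/f_j)G\,dx_{-j}=-\gamma_j\alpha_j$.
After centering, these add up to the score \eqref{eq:psi}.
Averaging over the two halves and applying the central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair} and Remark \ref{rem:density}]
Relabel the pair as $\{1,2\}$.
Use Section \ref{sec:prior} with $k=2$ and $1/h=\lceil n^{2/(2s_1+2s_2+d_{12})}\rceil$.
Then $M=h^{-d_{12}}\ge n$, so $\max_on_o\le\log n$ with probability tending to one.
On that event the exponential in Lemma \ref{lem:lower}(i) is bounded, since $|u_j|\le a_j^2$.
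Also $\E[\sum_o(n_o)_2]\le n^2/M$.
The expected conditional divergence on the event is thus at most $Cn^2a_1^2a_2^2/M\le C\eta^4$.
For small $\eta$, Pinsker's inequality and Lemma \ref{lem:lower}(ii) give the theorem.

For the remark, fix a smooth, nonzero function $\varphi\in\mathcal H(s_2)$ on $[0,1]$ with $|\varphi|\le1$ and $\int\varphi=0$.
Put $Y_2=\varphi(X_2)$.
Draw two functions $\gamma_1,\tilde\gamma$ of $x_{S_1}$ from the prior just used, with smoothness indices $s_1$ and $t$ and $d-1$ shared coordinates.
Give $(X,Y_1)$ the density $1+y_1\gamma_1+\varphi(x_d)\tilde\gamma$.
Then $f=1+\varphi\tilde\gamma$ is in $\mathcal H(t)$ and exceeds $1/2$ for small $\eta$.
Moreover $\E[Y_1\mid X_1]=\gamma_1$ and $\theta_0=\|\varphi\|_2^2\int\gamma_1\tilde\gamma$.
The preceding argument applies with $u_2$ multiplied by $\|\varphi\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
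\emph{Lower bound.}
The bound $cn^{-1/2}$ follows by comparing the constant regressions $\gamma_1=\pm n^{-1/2}/4$, with $Y_1=\pm1$ and the other outcomes equal to one.
Theorem \ref{thm:pair} gives the second exponent when it is below $1/2$.
It remains to treat the case $3s/(2s+D_3)<4s/(4s+D_2)$, in which $D_3>3D_2/4$.

Let $\{1,2,3\}$ attain the maximum in \eqref{eq:D3}.
Use Section \ref{sec:prior} with $k=3$ and $1/h=\lceil n^{1/(2s+D_3)}\rceil$.
With $a=\eta h^s$ we have $na^2h^{D_3}\le\eta^2$.
Since $3D_3\le3D_2-d_{123}$, we have $d_{123}<3D_2/4<D_3$.
Hence $n/M=nh^{d_{123}}$ grows like a positive power of $n$, and $\max_on_o\le2n/M$ with probability tending to one.

Put $\tilde R_{ij}=\sqrt{N_{ij}}R_{ij}$.
These variables are independent and sub-Gaussian with $\E[\exp(\tilde R_{ij}^2/3)]\le\sqrt3$.
On the event just described, \eqref{eq:D3} gives
\[
n_o|u_1|\le2na^2h^{(d_{12}+d_{13})/2}|\tilde R_{12}\tilde R_{13}|\le\eta^2(\tilde R_{12}^2+\tilde R_{13}^2),
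\]
and similarly for $u_2$ and $u_3$.
Also $|u_1u_2u_3|\le a^6\prod_{i<j}\tilde R_{ij}^2/N_{ij}$.
For small $\eta$, the divergence in Lemma \ref{lem:lower}(i) is therefore at most
\[
\frac{CM(n/M)^3a^6}{N_{12}N_{13}N_{23}}
=C(na^2)^3h^{d_{12}+d_{13}+d_{23}-d_{123}}\le C(na^2h^{D_3})^3\le C\eta^6 .
\]
Pinsker's inequality and Lemma \ref{lem:lower}(ii) give $\Risk(\mathcal P_1)\ge ca^3\ge cn^{-3s/(2s+D_3)}$.

\emph{Upper bound for a known weight.}
We show that $\int wG$ can be estimated with error $\lesssim n^{-r}$, uniformly over $|w|\le C$.
Define the real number $L$ by $2^{sL}=n^r$.
The definition of $r$ implies
\begin{equation}\label{eq:key}
r\le\tfrac12,\qquad 2^{D_2L}\le n^{4(1-r)},\qquad 2^{D_3L}\le n^{3-2r}.
\end{equation}
By \eqref{eq:trunc}, it suffices to estimate each elementary term with $\sum_jl_j\le L$ with error $\lesssim n^{-r}$.
Relabel so that $l_1\ge\cdots\ge l_J$.

Apply Lemma \ref{lem:cut} to $j=J,J-1,\ldots,4$ in turn, each time using a new subsample and absorbing $\hat c_j$ into the weight.
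For these $j$ we have $l_j\le L/4$, $b_{jk}\le D_2l_j$ and $a_1a_2a_3\le2^{-3sl_j}$.
By \eqref{eq:key}, each step costs at most
\[
Cn^{-1/2}2^{(D_2/2-3s)l_j}\le C\max\{n^{-1/2},n^{-5r/4}\}\le Cn^{-r}.
\]
At most three factors remain.
For any two of them, $b_{ij}\le D_2L/2$, so $2^{b_{ij}/2}/n\le n^{-r}$.
This bounds the components with $|T|\le2$ in Lemma \ref{lem:U} and the last two terms in Lemma \ref{lem:spec}.
It also finishes the case $J=2$.

For $J\ge3$, one of the four entries in \eqref{eq:D3} for the triple $\{1,2,3\}$ is at most $D_3$.
If it is the last entry, use Lemma \ref{lem:U}.
The remaining error is at most a constant times
\[
E_1=2^{\{d_{12}l_2+(d_{13}+d_{23}-d_{123})l_3\}/2}\,n^{-3/2}.
\]
Otherwise there is $j\in\{1,2,3\}$ with $d_{ij}+d_{jk}\le2D_3$, where $i,k$ are the other two indices.
Use Lemma \ref{lem:spec} with $R=\lceil(n^ra_1a_2a_3)^2\rceil$.
Its second term is at most $n^{-r}$.
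We have $n^ra_1a_2a_3\ge1$ and $b_{ij}+b_{ik}\le D_2(l_2+l_3)$.
So its first and third terms are at most a constant times
\[
E_2=a_ia_k\,2^{(b_{ij}+b_{jk})/4}\,n^{-1/2}
\qquad\text{and}\qquad
E_3=n^ra_1a_2a_3\,2^{D_2(l_2+l_3)/2}\,n^{-3/2}.
\]

The logarithms of $E_1$, $E_2$ and $E_3$ are affine functions of $(l_1,l_2,l_3)$ on the simplex $l_1\ge l_2\ge l_3\ge0$, $l_1+l_2+l_3\le L$.
It is enough to bound them at its four vertices.
From \eqref{eq:key} and the condition defining each case, we get the following upper bounds.
\[
\begin{array}{lcccc}
\toprule
 &(0,0,0)&(L,0,0)&(L/2,L/2,0)&(L/3,L/3,L/3)\\
\midrule
\log_nE_1&-3/2&-3/2&-1/2-r&-r\\
\log_nE_2&-1/2&-1/2&-r&-r\\
\log_nE_3&r-3/2&-3/2&-1/2-r&-1/6-4r/3\\
\bottomrule
\end{array}
\]
For $E_2$ at the third vertex, we used $a_ia_k\le n^{-r/2}$ and $b_{ij}+b_{jk}\le D_2L/2$, which holds because only $b_{12}$ can be nonzero there.
At the fourth vertex we used $a_ia_k=n^{-2r/3}$ and $b_{ij}+b_{jk}\le2D_3L/3$.
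Every entry of the table is at most $-r$, which proves the claim.

\emph{Upper bound for an unknown density.}
Condition on $\hat f$ and use \eqref{eq:lin}.
The first integral has just been treated.
Each other integral has the form $\int v(g_0-\hat g_0)G$, where $v$ and $\hat g_0$ are known and bounded, and $g_0$ is $f$ or one of the $f_j$.

Replace $G$ by its truncation $G'$ at $\lambda'=\max\{r-1/4,0\}\log_2n$.
By \eqref{eq:trunc} and \eqref{eq:fhat}, this costs $\lesssim n^{-1/4}2^{-\lambda'}\le n^{-r}$.
Next replace $g_0$ by the sum of $\Delta_{l_0}g_0$ over $dl_0\le\log_2n$.
This costs at most $Cn^{-t/d}\le Cn^{-1/2}$.
Estimate the resulting elementary terms, and those of $\int v\hat g_0G'$, by Lemma \ref{lem:U}.

Since $\lambda'\le(r/2)\log_2n$, we have $\sum_{j\ge1}l_j\le L/2$.
For nonempty $T\subset\{1,\ldots,J\}$, \eqref{eq:key} then gives
\[
e(T)\le D_2\,\frac{|T|-1}2\sum_{j\in T}l_j\le(|T|-1)\frac{D_2L}4\le(|T|-1)\log_2n .
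\]
Adding the index $0$ to $T$ raises $e(T)$ by at most $|B_0|\le\log_2n$, and $e(\{0\})=0$.
So every component in Lemma \ref{lem:U} has variance at most $C/n$.
The total error is $\lesssim n^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Here $D_2=D_3=p$, so $r=3s/(2s+p)$ for $s<p/4$.
The inequality $r_U<r$ reduces to $4s(J-3)<p(J-3)$.

Let $P_0$ be the uniform distribution on $[0,1]^d\times\{-1,1\}^J$, under which $\theta_0=0$.
For the alternative, use \eqref{eq:prior} with all $J$ regressions perturbed, a single cell, $\zeta_o=\epsilon=1$ and $a=\eta h^s$.
Each pair has its own sign function, on $N=h^{-p}$ cubes.
Every draw has $\theta_0=c_\chi a^J$ and density $1+\ell$ with respect to $P_0$, where $\ell=\sum_jy_j\gamma_j$ has mean zero.

The likelihood ratio of the mixture is the sum, over $I\subset\{1,\ldots,n\}$, of the prior means of $\prod_{q\in I}\ell(W^q)$.
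Under $P_0$ these terms are mutually orthogonal, and those with $|I|>K$ are orthogonal to every estimator of order $K$.
The terms with $|I|\le K$ have total squared norm
\[
\sum_{m\le K}\binom nm\E\Big[\Big(\sum_ju_j\Big)^m\Big],\qquad u_j=\kappa_ja^2\prod_{i\ne j}R_{ij}.
\]
Khintchine's inequality gives $(\E|R_{ij}|^m)^{1/m}\le\sqrt{K/N}$ for $1\le m\le K$.
By independence and Minkowski's inequality, the sum is at most $\exp\{Jna^2(K/N)^{(J-1)/2}\}$.
This is less than $4$ if
\[
1/h=\big\lceil(JnK^{(J-1)/2})^{2/\{4s+(J-1)p\}}\big\rceil .
\]
Suppose that $\tilde\theta$ has error at most $\delta$ throughout $\mathcal P_1$.
By the Cauchy--Schwarz inequality under $P_0$, its mean under the mixture is at most $2\delta$.
That mean is also at least $c_\chi a^J-\delta$.
Hence $\delta\ge c_\chi a^J/3$, which is the stated lower bound.

For the upper bound, $g_j=\gamma_j$ on $\mathcal P_1$, and the bias of $\hat\Lambda(1)$ is $\lesssim n^{-r_U}$ by \eqref{eq:trunc}.
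Each retained term has $e(T)\le p(|T|-1)\lambda/(2s)$.
By Lemma \ref{lem:U},
\[
\E[U_T^2]\le Cn^{-1}\big(n^{pr_U/(2s)-1}\big)^{|T|-1}.
\]
Since $s<p/4$, we have $pr_U/(2s)>1$.
The bound is therefore largest at $|T|=J$, where it equals $Cn^{-2r_U}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bkw} Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem{br} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

\bibitem{bm} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.

\bibitem{cz} Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46, 60--89.

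\bibitem{cnqs} Chernozhukov, V., Newey, W. K., Quintas-Mart\'inez, V. and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

\bibitem{fp} Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. \emph{Conference on Learning Theory}.

\bibitem{fk} Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.

\bibitem{go} Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemer\'edi theorem. \emph{Ann. of Math.} 166, 897--946.

\bibitem{gu} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

\bibitem{js} Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

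\bibitem{kp} Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.

\bibitem{kv} Klopp, O. and Verzelen, N. (2019). Optimal graphon estimation in cut distance. \emph{Probab. Theory Related Fields} 174, 1033--1090.

\bibitem{kwb} Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem{r08} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

\bibitem{r09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

\bibitem{st} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

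\bibitem{tc} Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. \emph{Statist. Probab. Lett.} 78, 3307--3311.

\bibitem{tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\end{thebibliography}
\end{document}
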